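# DYNAMIC ALLOCATION WITH A BOUNDED NUMBER OF VISITS TO EACH PROJECT

Claude

*Autonomous unpublished manuscript*

We prove a quantitative form of the Gittins index theorem for finitely many independent, non-Markovian projects in continuous time, with integrable rewards and exponential discounting. Optimal strategies may have to divide their effort or to switch infinitely often. We show that, if one must work on one project at a time and may visit each project at most $k$ times, then at least the fraction $\cos^2(\pi/(2k+2))$ of the value is retained, whatever the number of projects. The worst relative loss over all such problems is at least $\pi^2/(24(k+1)^2)$ for every $k$, and equals $\pi^2/(24k^2)+O(k^{-3}\log k)$. For a fixed number $d\ge2$ of identically distributed projects, it is asymptotic to $(1-1/d)^2\pi^2/(24k^2)$. Rewards may take either sign when retirement is allowed.

*Key words and phrases.* Multiarmed bandit problem, Gittins index, limited switching, optimal stopping, prophet inequality, sharp constant.

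**1. Introduction.** A unit of effort is to be allocated, continuously in time, among $d$ independent projects. A project evolves and pays only while it receives effort, and payments are discounted at a rate $\alpha>0$. We ask how much of the maximal expected reward $\Phi$ can be obtained with a prescribed number of changes of project.

Without such a constraint the problem is solved by the indices of Gittins and Jones (1974), and Whittle (1980) expressed its value through one-project stopping problems. The continuous-time theory was developed by Karatzas (1984) and Mandelbaum (1987). Our point of departure is Theorem 8.1 of El Karoui and Karatzas (1994), hereafter [EK], which gives an optimal index strategy and Whittle's formula for nonnegative rewards and quasi-left-continuous filtrations. Its hypotheses were relaxed by El Karoui and Karatzas (1997) and Kaspi and Mandelbaum (1998), and the optimal strategies were characterized by Bank and Küchler (2007). See also Wang (2023) for discrete time.

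These optimal strategies are idealizations. With strictly deteriorating rewards they serve several projects at once, and with Brownian projects they switch on the zero set of a Brownian motion. It is noted in [EK, (8.2)] that strategies serving one project at a time have the same supremum $\Phi$, but no bound is given on the number of switches needed to approach it.

We supply this bound, with the best asymptotic constant. Let $\Phi_k$ be the value when each project may be visited at most $k$ times, and let $\varepsilon_k$ be the supremum of $1-\Phi_k/\Phi$ over all $d$ and all independent projects with integrable, nonnegative rewards. Theorem 7.1 shows that

$$
\frac{\pi^2}{24(k+1)^2}\le\varepsilon_k\le\sin^2\frac{\pi}{2k+2}\quad(k\ge1),\qquad
\varepsilon_k=\frac{\pi^2}{24k^2}+O\Big(\frac{\log k}{k^3}\Big).
$$

Thus two visits per project always retain three quarters of the value, and fifteen retain more than 99 percent. The strategies used follow a list drawn up in advance, and leave each project when its index falls to a listed level. The theorem also covers a retirement reward and rewards of either sign, and needs no quasi-left-continuity. Whittle's formula and the optimality of the strategy constructed in [EK] come out as the limiting case $k=\infty$. We do not determine $\varepsilon_k$ exactly for fixed $k$.

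Earlier work on restricted switching is of a different kind. Banks and Sundaram (1994) showed that index rules cease to be optimal under switching costs. Farias and Madan (2011) and Guha and Munagala (2013) obtained constant-factor guarantees, in finite-horizon models, for strategies that never return to a project. The results closest to ours belong to the theory of auctions. Wilson (1989) found a loss of order $k^{-2}$ for $k$ priority classes. Blumrosen, Nisan and Segal (2007) proved an additive $O(k^{-2})$ bound, tight in order, for a fixed number of bidders with bounded values and $k$ possible bids; their optimal two-bidder rules use interlaced thresholds. Our bounds are relative, need no boundedness, are uniform in $d$, and identify the constant. A related statement of Alaei, Makhdoumi, Malekian and Niazadeh (2022) is discussed in Remark 7.3.

Several of our tools are borrowed. The upper bound on $\Phi$ is the prevailing-charge argument of Weber (1992). The passage from index strategies to threshold rules for independent random variables is familiar in search problems [Kleinberg, Waggoner and Weyl (2016)]. Thresholds set at quantiles of the maximum, combined with uniform random dates, are used for a single pass by Correa, Saona and Ziliotto (2021). What we add are the rules with $k$ passes, their analysis and the extremal projects.

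Section 2 collects what is needed about one project, and Section 3 formulates the problem. Section 4 introduces index schedules and computes their rewards. Section 5 chooses their levels, and Section 6 exhibits projects for which no strategy does appreciably better. The main theorem is in Section 7, and Section 8 treats identical projects. The proofs are given in the Appendix.

**2. Optimal stopping for one project.** On a complete probability space, let $\{\mathcal F(u)\}_{u\ge0}$ be a filtration satisfying the usual conditions. Let $h$ be a real-valued, progressively measurable process with

$$
E\int_0^\infty e^{-\alpha u}|h(u)|\,du<\infty. \tag{2.1}
$$

For $m\ge0$ consider the problem

$$
v(m):=\sup_\rho E\int_0^\rho e^{-\alpha u}\,(h(u)-\alpha m)\,du, \tag{2.2}
$$

where $\rho$ ranges over stopping times with values in $[0,\infty]$. The following facts are essentially those of [EK, Section 2]. We include a proof because our hypotheses are weaker.

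2.1. LEMMA. *Problem (2.2) has a smallest optimal time $\sigma(m)$. These times can be chosen so that $m\mapsto\sigma(m)$ is decreasing and right-continuous, with limit $0$ at infinity. The function $m\mapsto Ee^{-\alpha\sigma(m)}$ is the distribution function of an integrable random variable $X\ge0$, and*

$$
E\int_0^{\sigma(m)}e^{-\alpha u}h(u)\,du=E[X;\,X>m]. \tag{2.3}
$$

We put $\underline M(u):=\sup\{m\ge0:\sigma(m)>u\}$, with $\sup\varnothing=0$. Then

$$
u<\sigma(m)\iff m<\underline M(u). \tag{2.4}
$$

In the language of [EK, Section 3], $\underline M$ is the lower envelope of the Gittins index, and $\sigma(m)$ is the time at which the index first falls to $m$ or below.

**3. Allocation with a budget of visits.** Consider $d$ projects $(\{\mathcal F_i(u)\},h_i)$ as in Section 2, and assume that

$$
\mathcal F_1(\infty),\dots,\mathcal F_d(\infty)\ \text{are independent}. \tag{3.1}
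$$

The available information is a right-continuous filtration $\{\mathcal F(s)\}$, indexed by $s\in[0,\infty)^d$, such that for every $i$

$$
\mathcal F_i(s_i)\subseteq\mathcal F(s),\qquad P[A\mid\mathcal F_i(\infty)]\ \text{is }\mathcal F_i(s_i)\text{-measurable for all }A\in\mathcal F(s). \tag{3.2}
$$

The basic example is the right-continuous version of $\bigvee_i\mathcal F_i(s_i)$.

3.1. DEFINITION. A *policy* is a continuous, increasing process $T=(T_1,\dots,T_d)$ with $T(0)=0$, together with a retirement time $\tau\in[0,\infty]$, such that

$$
\sum_iT_i(t)=t\wedge\tau,\qquad\{T(t)\le s\}\in\mathcal F(s)\quad\text{for all }t,s.
$$

It makes *at most $k$ visits to each project* if, almost surely, $[0,\tau)$ splits into finitely many intervals, on each of which a single $T_i$ increases, and no $i$ is used on more than $k$ of them.

Given a retirement reward $M\ge0$, a policy earns

$$
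\mathcal R(T;M):=\sum_i\int_0^\infty e^{-\alpha t}h_i(T_i(t))\,dT_i(t)+Me^{-\alpha\tau}.
$$

Let $\Phi(M)$ be the supremum of $E\mathcal R(T;M)$ over all policies, and $\Phi_k(M)$ the supremum over those with at most $k$ visits to each project. We omit $M$ when it is zero.

Observe that $\mathcal R(T;M)-M$ is the reward $\mathcal R(T)$ for the processes $h_i-\alpha M$. Since signed rewards are allowed, it suffices to treat $M=0$. In terms of $l_i(u):=\inf\{t:T_i(t)>u\}$ we then have

$$
\mathcal R(T)=\sum_i\int_0^\infty e^{-\alpha l_i(u)}h_i(u)\,du. \tag{3.3}
$$

The delay $l_i(u)-u\in[0,\infty]$ is increasing and right-continuous in $u$, and is constant during a visit.

Let $\sigma_i$, $\underline M_i$ and $X_i$ be the objects of Section 2 for project $i$, with $X_1,\dots,X_d$ taken independent. Write

$$
F_i(m):=Ee^{-\alpha\sigma_i(m)},\qquad F:=\prod_iF_i,\qquad X^*:=\max_iX_i .
$$

3.2. PROPOSITION. *Every policy satisfies $E\mathcal R(T)\le EX^*$.*

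**4. Index schedules.** The policies we shall use are described by finite lists.

4.1. DEFINITION. A *schedule* is a deterministic list $\Pi=((i_1,m_1),\dots,(i_N,m_N))$ of projects and levels $m_n\ge0$. It is a *$k$-schedule* if no project occurs more than $k$ times. At step $n$, the process $T^\Pi$ serves project $i_n$ until the clock of that project reaches $\sigma_{i_n}(m_n)$; the step is void if this has already happened. After step $N$ it retires.

The same list defines a rule for selecting one of $X_1,\dots,X_d$. We put $X^\Pi:=X_{i_n}$ for the first $n$ such that $X_{i_n}>m_n$, and $X^\Pi:=0$ if there is no such $n$.

4.2. PROPOSITION. *If $\Pi$ is a $k$-schedule, then $T^\Pi$ is a policy with at most $k$ visits to each project, and $E\mathcal R(T^\Pi)=EX^\Pi$.*

It remains to compare $X^\Pi$ with $X^*$. We allow $\Pi$ to be drawn at random, independently of the $X_i$, and call it *$\varepsilon$-accurate* if

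$$
P[X^\Pi\le x<X^*]\le\varepsilon\,(1-F(x))\qquad\text{for all }x\ge0. \tag{4.1}
$$

Since $X^\Pi\le X^*$, integration over $x$ then gives $EX^\Pi\ge(1-\varepsilon)EX^*$.

4.3. LEMMA. *Fix $d$, $k$ and $\varepsilon$. Suppose that an $\varepsilon$-accurate random $k$-schedule exists whenever the $X_i$ have no atoms. Then, for arbitrary laws, the supremum of $EX^\Pi$ over deterministic $k$-schedules is at least $(1-\varepsilon)EX^*$. The same holds within the class of identically distributed $X_i$.*

**5. Two choices of levels.** Both constructions measure a level $m$ by the angle $\arccos\sqrt{F(m)}$. The reason is the inequality

$$
(\cos^2a-S)(S-\cos^2b)\le S(1-S)\sin^2(b-a), \tag{5.1}
$$

valid for all real $a$, $b$ and $S$. Indeed, the right side exceeds the left by $\frac14[(2S-1)\cos(b-a)-\cos(a+b)]^2$.

5.1. PROPOSITION. *Suppose that there are levels $m_1>\dots>m_k\ge0$ with*

$$
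F(m_j)=\cos^2\frac{j\pi}{2k+2},
$$

*as is the case when the $X_i$ have no atoms. Let $\Pi$ consist of $k$ rounds, where round $j$ lists every project, in any order, with the level $m_j$. Then $\Pi$ is $\varepsilon$-accurate with $\varepsilon=\sin^2(\pi/(2k+2))$.*

For $k=1$ this is the median rule of Samuel-Cahn (1984). For large $k$, a factor of six is gained by staggering the levels of the different projects.

Assume that the $X_i$ have no atoms. Let $\psi$ be continuous on $\mathbb R$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[k,\infty)$, and strictly increasing in between. Put

$$
S(t):=\cos^2\psi(t),\qquad m(t):=\min\{m:F(m)=S(t)\}\quad(0<t<k).
$$

Let $\theta_1,\dots,\theta_d$ be independent and uniform on $(0,1)$, and call $\theta_i+\mathbb Z$ the *dates* of project $i$. The *staggered schedule* runs through all dates in $(0,k)$ in increasing order, and lists $(i,m(t))$ at each date $t$ of project $i$. It is a random $k$-schedule.

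5.2. LEMMA. *For $0<z<k$, the staggered schedule satisfies*

$$
P[X^\Pi\le m(z)<X^*]\le\int_0^1[S(z+r-1)-S(z)]\,H(r)\,dr, \tag{5.2}
$$

*where $H(r):=1$ if $z+r\ge k$, and otherwise*

$$
H(r):=1-\exp\int_z^{z+r}\log\frac{S(u)}{S(z)}\,du .
$$

We take $\psi$ almost linear, but slower near $0$ and $k$. For a constant $c>0$ let

$$
g(y):=\frac{y}{y+c},\qquad\psi(t):=\beta\int_0^tg(u\wedge(k-u))\,du\quad(0\le t\le k), \tag{5.3}
$$

where the requirement $\psi(k)=\pi/2$ gives

$$
\beta=\frac{\pi}{2\,[\,k-2c\log(1+k/(2c))\,]}. \tag{5.4}
$$

5.3. PROPOSITION. *If the $X_i$ have no atoms, the staggered schedule defined by (5.3) with $c=16$ is $(\beta^2/6)$-accurate.*

**6. Extremal projects.** The losses found above cannot be avoided, even with deterministic rewards.

6.1. PROPOSITION. *Let all $d$ projects have the reward*

$$
h_i(u)=2\alpha\,(e^{\alpha ud}-1)^{-1/2},\qquad u>0. \tag{6.1}
$$

*Then $\Phi=\pi$, and*

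$$
\liminf_{d\to\infty}\Big(1-\frac{\Phi_k}{\Phi}\Big)\ge\frac{\pi^2}{24(k+1)^2}\qquad\text{for each }k\ge1, \tag{6.2}
$$

$$
\liminf_{k\to\infty}k^2\Big(1-\frac{\Phi_k}{\Phi}\Big)\ge\Big(1-\frac1d\Big)^2\frac{\pi^2}{24}\qquad\text{for each }d\ge2. \tag{6.3}
$$

**7. Optimality and its rate.** Let $I^*$ be the index strategy constructed in [EK, Proposition 7.3], retired at time $\sum_i\sigma_i(M)$. Explicitly, $I_i^*(t)$ is the Lebesgue measure of $\{u>0:l_i^*(u)\le t\}$, where, with $a=\underline M_i(u)$,

$$
l_i^*(u):=u+\sum_{j<i}\sigma_j(a-)+\sum_{j>i}\sigma_j(a)\quad\text{if }a>M, \tag{7.1}
$$

and $l_i^*(u):=\infty$ otherwise. We can now state the main result. Its first part is the known index theorem; the other two are new.

7.1. THEOREM. *Assume (2.1) for each project, together with (3.1) and (3.2), and let $M\ge0$.*

(i) *We have $\Phi(M)=E[M\vee X^*]$, and $I^*$ attains this value.*

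(ii) *For every $k\ge1$,*

$$
\Phi(M)-\Phi_k(M)\le\varepsilon\,(\Phi(M)-M) \tag{7.2}
$$

*holds with*

$$
\varepsilon=\min\left\{\sin^2\frac{\pi}{2k+2},\ \frac{\pi^2}{24\,[\,k-32\log(1+k/32)\,]^2}\right\}.
$$

*This remains true if the supremum defining $\Phi_k(M)$ is taken over $k$-schedules only.*

(iii) *No $\varepsilon<\pi^2/(24(k+1)^2)$ makes (7.2) valid for all $d$, even for $M=0$ and identical, deterministic, positive and decreasing rewards. Hence the best constant in (7.2) that depends on $k$ alone is*

$$
\frac{\pi^2}{24k^2}+O\Big(\frac{\log k}{k^3}\Big).
$$

7.2. REMARKS. (a) If $M=0$ and the rewards are nonnegative, retirement is unnecessary. The last step of a schedule can be prolonged forever, with no loss of reward and within the same budget of visits.

(b) Parts (i) and (ii) contain the discrete-time problem. Suppose that $\mathcal F_i(\cdot)$ and $h_i$ are constant on each $[n,n+1)$. On the event $\{n<\sigma_i(m)<n+1\}\in\mathcal F_i(n)$, one could round up with a strict gain where $h_i(n)>\alpha m$, and round down without loss elsewhere. This event is therefore null, and schedules switch only at integer times.

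(c) Part (i) concerns $I^*$, and not every strategy of index type in the sense of [EK, Definition 7.1], because ties matter. If $\alpha=1$ and $h_1(u)=h_2(u)=1-e^{-u}$, both lower envelopes are identically $1/2$, so every strategy is of index type. Yet equal sharing earns $1/3$, while $\Phi=1/2$.

7.3. REMARK. For $k=1$ the selection problem of Section 4 is the order-selection prophet problem, whose sharp constant is $0.745\ldots$ [Peng and Tang (2026)]. By Proposition 4.2, their result improves on (ii) in that case.

For identically distributed variables, Alaei, Makhdoumi, Malekian and Niazadeh (2022, version 1) state a guarantee of $1-e^{-k}$ for $k$ common thresholds with random tie-breaking. Such a rule is a random $k$-schedule, so Propositions 4.2 and 6.1 show that this guarantee cannot hold for all laws and all $k$. The lower bound of Blumrosen, Nisan and Segal (2007) leads to the same conclusion.

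**8. The case of identical projects.** When $F_1=\dots=F_d$, it pays to space the dates evenly, and the asymptotic constant can be found for each $d$.

8.1. THEOREM. *Fix $d\ge2$. Let $\varepsilon_{k,d}$ be the best constant in (7.2) for $d$ projects that satisfy the hypotheses of Theorem 7.1 and are identically distributed (or, more generally, have $F_1=\dots=F_d$). Then*

$$
\lim_{k\to\infty}k^2\varepsilon_{k,d}=\Big(1-\frac1d\Big)^2\frac{\pi^2}{24}.
$$

8.2. EXAMPLE. As in [EK, Section 9], let the projects be independent standard Brownian motions started at $0$, with a common, nonnegative and strictly increasing reward function satisfying the conditions of [EK, Section 3.10]. Let $\mu$ be its index function. For $x\le0$, the time $\sigma_i(\mu(x))$ is the first passage to $x$, so $F(\mu(x))=\exp(xd\sqrt{2\alpha})$. Round $j$ of Proposition 5.1 therefore runs each Brownian motion down to

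$$
x_j=\frac{2}{d\sqrt{2\alpha}}\log\cos\frac{j\pi}{2k+2}.
$$

This one policy earns at least $\cos^2(\pi/(2k+2))\,\Phi$ for all such reward functions. For $d=2$, Theorem 8.1 shows that $2k$ visits can replace the infinitely many switches of the optimal strategy, at a relative loss of at most $(\pi^2/96+o(1))k^{-2}$.

## APPENDIX

PROOF OF LEMMA 2.1. Fix $m$, and let $\delta(\rho)\ge0$ be the amount by which $\rho$ falls short of the supremum in (2.2). Then

$$
\delta(\rho\vee\rho')+\delta(\rho\wedge\rho')=\delta(\rho)+\delta(\rho'),
$$

and $\delta$ is continuous along monotone sequences by (2.1). If $\delta(\rho_n)\le2^{-n}$, then $\delta(\sup_{j\ge n}\rho_j)\le2^{1-n}$, so $\limsup_n\rho_n$ is optimal. Optimal times are stable under minima and decreasing limits. Their essential infimum $\sigma(m)$ is therefore optimal.

Let $m<m'$, and let $J$ be the possibly empty interval $[\sigma(m),\sigma(m'))$. Optimality of the two times gives

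$$
E\int_Je^{-\alpha u}(h-\alpha m)\,du\le0\le E\int_Je^{-\alpha u}(h-\alpha m')\,du,
$$

so $J$ is empty almost surely. The function $v$ is a supremum of affine functions with slopes in $[-1,0]$, hence convex and continuous. By dominated convergence, the supremum of $\sigma(q)$ over rational $q>m$ is optimal for $m$. It is at most $\sigma(m)$, so it equals $\sigma(m)$ almost surely. This gives the required version.

The affine function belonging to $\sigma(m)$ supports $v$ at $m$ and has slope $Ee^{-\alpha\sigma(m)}-1$. Moreover $0\le v(m)\le E\int_0^\infty e^{-\alpha u}(h-\alpha m)^+du\to0$ as $m\to\infty$. Hence

$$
v(m)=\int_m^\infty(1-Ee^{-\alpha\sigma(x)})\,dx .
$$

It follows that $\sigma(m)\downarrow0$, that $X$ exists, and that $v(m)=E(X-m)^+$. Adding $mP[X>m]$ to both sides gives (2.3). □

PROOF OF PROPOSITION 3.2. Fix $\delta>0$ and put $N_i(u):=\delta\sum_{j\ge0}1_{\{u<\sigma_i(j\delta)\}}$. Then $E\int_0^\infty\alpha e^{-\alpha u}N_i\,du\le\delta+EX_i$. With $\sigma_i(-\delta):=\infty$, we have $N_i=j\delta$ on $[\sigma_i(j\delta),\sigma_i((j-1)\delta))$, and these intervals, $j\ge0$, cover $(0,\infty)$.

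Let $\rho$ be a stopping time of project $i$. In (2.2) with $m=j\delta$, compare $\sigma_i(j\delta)$ with $\sigma_i(j\delta)\vee(\rho\wedge\sigma_i((j-1)\delta))$. Summing over $j$, we obtain

$$
E\int_0^\rho e^{-\alpha u}(h_i-\alpha N_i)\,du\le0. \tag{A.1}
$$

For a policy $T$, the process

$$
\xi(u):=e^{-\alpha(l_i(u)-u)}=e^{\alpha u}\int_0^\infty\alpha e^{-\alpha t}1_{\{T_i(t)>u\}}\,dt
$$

is decreasing and right-continuous, with values in $[0,1]$. So is a suitable version of $\bar\xi(u):=E[\xi(u)\mid\mathcal F_i(\infty)]$. We have $\{T_i(t)\le u\}=\{T(t)\le s\}$ for $s_i=u$ and $s_j=t$, $j\ne i$. Thus (3.2) shows that $\bar\xi$ is adapted to the filtration of project $i$.

Consequently $\bar\xi(u)=\int_0^11_{\{u<\rho_y\}}dy$, where the $\rho_y:=\inf\{u:\bar\xi(u)\le y\}$ are stopping times of that filtration. Integrating (A.1) over $y$ gives

$$
E\int_0^\infty e^{-\alpha l_i(u)}(h_i-\alpha N_i)\,du\le0. \tag{A.2}
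$$

For each $m$, the measure $\sum_i1_{\{T_i(t)<\sigma_i(m)\}}dT_i(t)$ has density at most $1$ and mass at most $\sum_i\sigma_i(m)$. Therefore

$$
\sum_i\int_0^{\sigma_i(m)}\alpha e^{-\alpha l_i(u)}du\le1-\exp\Big(-\alpha\sum_i\sigma_i(m)\Big).
$$

By (3.1), the right side has mean $1-F(m)$. With (3.3) and (A.2), this yields $E\mathcal R(T)\le\delta\sum_{j\ge0}(1-F(j\delta))\le\delta+EX^*$. Let $\delta\downarrow0$. □

PROOF OF PROPOSITION 4.2. Fix $s$, and replace each $\sigma_{i_n}(m_n)$ by $\infty$ on the event where it exceeds $s_{i_n}$. The modified times are $\mathcal F(s)$-measurable. The path they generate agrees with $T^\Pi$ until both leave the box $[0,s]$, to which neither returns. Hence $\{T^\Pi(t)\le s\}\in\mathcal F(s)$. The bound on the number of visits is clear.

Let $m_{j,n}$ be the smallest level assigned to project $j$ before step $n$. If there is none, put $m_{j,n}=\infty$, with $\sigma_j(\infty)=0$. Write $i=i_n$. If $m_n\ge m_{i,n}$, step $n$ contributes to neither side of the asserted identity. Otherwise its reward is

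$$
\prod_{j\ne i}e^{-\alpha\sigma_j(m_{j,n})}\int_{\sigma_i(m_{i,n})}^{\sigma_i(m_n)}e^{-\alpha u}h_i(u)\,du,
$$

an expression that correctly vanishes if an earlier step never ends. By (3.1) and (2.3), its mean is

$$
\prod_{j\ne i}F_j(m_{j,n})\cdot E[X_i;\ m_n<X_i\le m_{i,n}].
$$

This is the expectation of $X^\Pi$ on the event that the selection occurs at step $n$. Sum over $n$. □

PROOF OF LEMMA 4.3. We may assume $\varepsilon\le1$. Let $U_1,\dots,U_d$ be uniform on $(0,1)$, independent of each other and of the $X_i$. The variables $Y_i:=X_i+\delta U_i$ have no atoms, so there is a random $k$-schedule $\Pi$, independent of $(X,U)$, with $EY^\Pi\ge(1-\varepsilon)EX^*$.

Form $\Pi'$ by replacing each entry $(i,m)$ with $(i,(m-\delta U_i)^+)$. A step rejected for $Y$ under $\Pi$ is also rejected for $X$ under $\Pi'$. If $\Pi$ selects $Y_i$ and $X_i>0$, then $\Pi'$ selects $X_i$ at the same step. Hence $X^{\Pi'}\ge Y^\Pi-\delta$ in all cases.

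Since $\Pi'$ is independent of the $X_i$, the supremum over deterministic $k$-schedules is at least $(1-\varepsilon)EX^*-\delta$. Let $\delta\downarrow0$. For the last assertion, note that the $Y_i$ are identically distributed if the $X_i$ are. □

PROOF OF PROPOSITION 5.1. Put $m_0:=\infty$, and suppose first that $m_j\le x<m_{j-1}$ with $1\le j\le k$. The event $\{X^\Pi\le x<X^*\}$ requires that $x<X^*\le m_{j-1}$ and that some $X_i$ lies in $(m_j,x]$.

Condition on the set $A:=\{i:X_i>x\}$ and on the values $X_i$, $i\in A$. These determine whether the first requirement holds. The second has conditional probability

$$
1-\prod_{i\notin A}\frac{F_i(m_j)}{F_i(x)}\le1-\frac{F(m_j)}{F(x)} .
$$

Therefore

$$
P[X^\Pi\le x<X^*]\le(F(m_{j-1})-F(x))\Big(1-\frac{F(m_j)}{F(x)}\Big). \tag{A.3}
$$

By (5.1), this is at most $\varepsilon(1-F(x))$.

If $x<m_k$, the event requires $x<X^*\le m_k$. Since $F(m_k)=\varepsilon$, its probability is at most $\varepsilon-F(x)\le\varepsilon(1-F(x))$. □

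PROOF OF LEMMA 5.2. Set $m(t):=+\infty$ for $t\le0$ and $m(t):=-\infty$ for $t\ge k$. The functions $q_i(t):=F_i(m(t))$ are decreasing, with product $S(t)$.

Let $D_i$ be the first date $t$ of project $i$ at which $X_i>m(t)$. The schedule selects the project with the smallest $D_i$, provided that this date is less than $k$. If $u_i$ denotes the last date of project $i$ not exceeding $t$, then

$$
\{D_i>t\}=\{X_i\le m(u_i)\},\qquad u_i\text{ is uniform on }(t-1,t]. \tag{A.4}
$$

With $\min\varnothing=\infty$, put

$$
A:=\{i:X_i>m(z)\},\qquad G:=\min_{i\in A}D_i,\qquad B:=k\wedge\min_{i\notin A}D_i .
$$

Then $B>z$, and $G\le z+1$ when $A\neq\varnothing$. The event in (5.2) implies that $A\ne\varnothing$ and $B\le G$. Given $A$, the variables $B$ and $G$ are independent.

Let $t=z+r$ with $0\le r\le1$. If $t<k$, then (A.4) and Jensen's inequality give

$$
P[D_i>t\mid i\notin A]=\int_{t-1}^t\frac{q_i(u\vee z)}{q_i(z)}\,du\ge\exp\int_z^t\log\frac{q_i(u)}{q_i(z)}\,du .
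$$

Each of these lower bounds is at most $1$, and their product over all $i$ is $1-H(r)$. Hence $P[B\le z+r\mid A]\le H(r)$, which is trivially true also when $t\ge k$. The probability in (5.2) is thus at most

$$
E[H(G-z);\ A\ne\varnothing,\ G>z]. \tag{A.5}
$$

Next, $G>t$ means that $X_i\le m(u_i\wedge z)$ for all $i$. By Chebyshev's integral inequality for nonnegative decreasing functions,

$$
P[G>t]=\prod_i\int_{t-1}^tq_i(u\wedge z)\,du\le\int_{t-1}^tS(u\wedge z)\,du .
$$

Subtracting $P[A=\varnothing]=S(z)$, we find

$$
P[A\ne\varnothing,\ G-z>r]\le\int_r^1[S(z+r'-1)-S(z)]\,dr' .
$$

Since $H$ is nonnegative and increasing, this comparison of tails bounds (A.5) by the right side of (5.2). □

PROOF OF PROPOSITION 5.3. It suffices to prove (4.1) at the points $x=m(z)$, $0<z<k$. Indeed, if $0<F(x)<1$, choose $z$ with $S(z)=F(x)$. Then $F_i(m(z))=F_i(x)$ for all $i$, so the events at $x$ and at $m(z)$ agree almost surely. If $F(x)=0$, use $P[X^\Pi>x]\ge P[X^\Pi>m(z)]$ and let $z\uparrow k$. The case $F(x)=1$ is trivial.

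Fix $z$, denote the right side of (5.2) by $L$, and put

$$
y:=z\wedge(k-z),\qquad p:=\psi(z),\qquad w:=\beta g(y+1).
$$

Then $w$ is a Lipschitz constant for $\psi$ on $[z-1,z+1]$. We must show that $L\le\frac16\beta^2\sin^2p$.

*The case $y<10$.* Since $r\le1$ and $S$ decreases, $H(r)\le1-S(z+r)/S(z)$. Apply (5.1) with $a=\psi(z+r-1)$, $b=\psi(z+r)$ and $S=S(z)$. It shows that the integrand in (5.2) is at most $w^2\sin^2p$. Finally, $w^2\le(11/27)^2\beta^2<\beta^2/6$.

*The case $y\ge10$.* The function $g$ is concave with $g(0)=0$. Hence $p\wedge(\pi/2-p)=\beta\int_0^yg\ge\beta yg(y)/2$, and $g(y+1)/g(y)\le(y+1)/y$. Whatever the value of $c$, it follows that

$$
\eta:=\frac{w}{\sin p\wedge\cos p}\le\frac{\pi(y+1)}{y^2}\le\frac4{y+1}<\frac12 . \tag{A.6}
$$

On $[z-1,z+1]$, the ratios $\sin\psi/\sin p$ and $\cos\psi/\cos p$ lie in $[1-\eta,1+\eta]$. On this interval, therefore,

$$
|S'|\le2w(1+\eta)^2\sin p\cos p,\qquad|(\log S)'|\le\lambda:=2w\,\frac{1+\eta}{1-\eta}\tan p . \tag{A.7}
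$$

In particular $H(r)\le\lambda r^2/2$. Since $\int_0^1\frac12r^2(1-r)\,dr=\frac1{24}$, we obtain

$$
L\le\frac{w^2}{6}\,\frac{(1+\eta)^3}{1-\eta}\sin^2p\le\frac{w^2(1+4\eta)^2}{6}\sin^2p .
$$

For $c=16$, (A.6) gives $w(1+4\eta)\le\beta\,\frac{y+1}{y+17}\big(1+\frac{16}{y+1}\big)=\beta$. □

PROOF OF PROPOSITION 6.1. By a change of time scale we may take $\alpha=1$. Describe calendar time $t$, and the time $u$ on the clock of a project, by angles in $[0,\pi/2]$:

$$
e^{-t}=\cos^2a,\qquad e^{-ud}=\cos^2b .
$$

Then $h_i=2\cot b$. For a given policy, let $a_i(b)$ be the angle corresponding to $t=l_i(u)$, so that $a_i(b)=\pi/2$ for work that is never done. All the estimates below are pathwise. Formula (3.3) becomes

$$
\mathcal R(T)=\frac1d\sum_i\int_0^{\pi/2}4\cos^2a_i(b)\,db .
$$

Equal sharing has $a_i(b)=b$ and earns $\pi$.

*Step 1: a lower bound for the loss.* For $0\le a\le\pi/2$ and $0<b<\pi/2$, define

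$$
K(a,b):=4\sin^2a+4(b-a-\sin a\cos a)\tan b .
$$

We have $K(b,b)=0$ and $\partial_aK=8\cos^2a\,(\tan a-\tan b)$. Thus $K>0$ off the diagonal, and $K(a,b)\sim4(a-b)^2$ as $a-b\to0$, uniformly for $b$ in compact subsets of $(0,\pi/2)$.

The function $f(a):=\pi/2-a-\sin a\cos a$ is nonnegative and vanishes at $\pi/2$, and

$$
4\cos^2a+K(a,b)=4f(a)\tan b+4[1-(\pi/2-b)\tan b]. \tag{A.8}
$$

Since $\sum_idT_i(t)\le dt$, a change of variables gives

$$
\frac1d\sum_i\int_0^{\pi/2}f(a_i(b))\tan b\,db\le\int_0^{\pi/2}f(b)\tan b\,db .
$$

Put $a=a_i(b)$ in (A.8), integrate over $b$ and average over $i$. By the last inequality, the result is at most its value for $a_i(b)\equiv b$, which is $\pi$. Hence

$$
\pi-\mathcal R(T)\ge\frac1d\sum_i\int_0^{\pi/2}K(a_i(b),b)\,db. \tag{A.9}
$$

In particular $\Phi=\pi$.

*Step 2: the sublevel sets of $K$.* For $b_\pm=b\pm s$ in $(0,\pi/2)$, the addition formulas give

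$$
\frac{\cos b_-\,K(a,b_-)+\cos b_+\,K(a,b_+)}{\cos b_-+\cos b_+}=K(a,b)+4s\tan s\ge(b_+-b_-)^2 .
$$

Therefore, for each $a$,

$$
\{b:K(a,b)\le r^2\}\ \text{has diameter at most }r. \tag{A.10}
$$

We shall also use the following fact. Let $\phi\ge0$ be defined on an interval of length $\ell$, and suppose that $\{\phi\le r^2\}$ has measure at most $nr$ for $0<r\le\ell/n$. Then

$$
\int\phi\ge\int_0^{\ell/n}2r(\ell-nr)\,dr=\frac{\ell^3}{3n^2}. \tag{A.11}
$$

Now let $J:=[\delta,\pi/2-\delta]$ and $\ell:=\pi/2-2\delta$. Consider a policy with at most $k$ visits to each project. For each $i$, the visits to project $i$ cut $J$ into at most $k$ intervals on which $l_i(u)-u$ is constant, and possibly one more on which $a_i=\pi/2$.

*Step 3: proof of (6.2).* On each of the first $k$ intervals, $l_i$ varies by at most $(2/d)\log(1/\sin\delta)$. The map $t\mapsto a$ is uniformly continuous, and so is $K$ on $[0,\pi/2]\times J$. Replacing $a_i$ on each interval by one of its values there thus changes $\int_JK(a_i(b),b)\,db$ by $o(1)$ as $d\to\infty$, uniformly over $i$ and over policies.

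After this replacement, (A.10) allows us to apply (A.11) with $n=k+1$. By (A.9),

$$
\liminf_{d\to\infty}(\pi-\Phi_k)\ge\frac{\ell^3}{3(k+1)^2}.
$$

Let $\delta\downarrow0$ and divide by $\pi$.

*Step 4: proof of (6.3).* Fix $d\ge2$ and let $r\downarrow0$. The error terms below depend only on $d$ and $\delta$. By Step 1, the conditions $b\in J$ and $K(a,b)\le r^2$ force $|a-b|\le(1+o(1))r/2$. In particular they exclude $a=\pi/2$.

Suppose that $(a',b')$ and $(a'',b'')$, with $b'<b''$, are two such pairs belonging to the same visit. Since $l_i(u)-u$ is constant during the visit,

$$
\int_{a'}^{a''}\tan x\,dx=\frac1d\int_{b'}^{b''}\tan x\,dx .
$$

The left side equals $\int_{b'}^{b''}\tan x\,dx+O(r)$, so $b''-b'=O(r)$. All four angles are then within $O(r)$ of each other, and the same identity gives $a''-a'=(1/d+o(1))(b''-b')$. Since $(b''-b')-(a''-a')\le(1+o(1))r$, we conclude that

$$
b''-b'\le(1+o(1))\,\frac{r}{1-1/d}.
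$$

Hence, for any $\gamma>1$ and all large $k$, (A.11) applies to $K(a_i(b),b)$ with $n=\gamma k/(1-1/d)$. Insert this in (A.9), let $k\to\infty$, and then let $\gamma\downarrow1$ and $\delta\downarrow0$. □

PROOF OF THEOREM 7.1. Replacing $h_i$ by $h_i-\alpha M$ replaces $\sigma_i(m)$ by $\sigma_i(m+M)$ and $X_i$ by $(X_i-M)^+$. We may therefore assume $M=0$.

(i) Let $\Pi_n$ consist of rounds at the levels $j/n$, for $j=n^2,n^2-1,\dots,0$, each round listing the projects in the order $1,\dots,d$. Then $X^{\Pi_n}\ge(X^*\wedge n)-1/n$. By Propositions 3.2 and 4.2, $E\mathcal R(T^{\Pi_n})\to EX^*=\Phi$.

Let $u>0$ and $a=\underline M_i(u)$. If $0<a\le n$, let $m<a\le m'$ be the neighboring levels. By (2.4), the inverse of $T_i^{\Pi_n}$ at $u$ is

$$
l_i^n(u)=u+\sum_{j<i}\sigma_j(m)+\sum_{j>i}\sigma_j(m').
$$

If $a=0$, then $l_i^n(u)=\infty$. In both cases $l_i^n(u)\to l_i^*(u)$. Since $l_i^*(u)-u$ is increasing, it follows that $T^{\Pi_n}(t)\to I^*(t)$ for every $t$.

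All the $T^{\Pi_n}$ retire at $\sum_i\sigma_i(0)$, and right-continuity of the filtration gives

$$
\{I^*(t)\le s\}=\bigcap_{\delta>0}\liminf_n\{T^{\Pi_n}(t)\le s+(\delta,\dots,\delta)\}\in\mathcal F(s).
$$

Thus $I^*$ is a policy. Dominated convergence in (3.3) gives $E\mathcal R(I^*)=\Phi$.

(ii) Apply Lemma 4.3 to Propositions 5.1 and 5.3, using (5.4) with $c=16$. Then use Proposition 4.2 and part (i).

(iii) The first assertion is (6.2). The second follows by comparing it with (ii). □

PROOF OF THEOREM 8.1. The lower bound is (6.3). For the upper bound we may assume that $M=0$ and, by Lemma 4.3, that the common law has no atoms.

Use the staggered schedule of (5.3) with $c=100$, but now with $\theta_i:=(i-1+\theta)/d$ for a single uniform variable $\theta$. Since $k\beta\to\pi/2$, it suffices to show that this schedule is $\varepsilon$-accurate with $\varepsilon=(1-1/d)^2\beta^2/6$. We keep the notation of the proof of Proposition 5.3. As there, we need only consider the events $C:=\{X^\Pi\le m(z)<X^*\}$.

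Every project has a date in $(z-1,z]$ and one in $(z,z+1]$. Hence $C$ requires $m(z)<X^*\le m(z-1)$. When $z+1<k$, it also requires that some $X_j$ lies in $(m(z+1),m(z)]$. The argument for (A.3), followed by (5.1), gives

$$
P(C)\le[S(z-1)-S(z)]\Big(1-\frac{S(z+1)}{S(z)}\Big)\le4w^2\sin^2p .
$$

If $y<10$, then $4w^2\le4(11/111)^2\beta^2<\beta^2/24\le\varepsilon$, as required.

Let $y\ge10$. Given $\theta$, relabel the projects so that their dates in $(z,z+1]$ are $t_j=z+(j-1+\vartheta)/d$. The variable $\vartheta$ is uniform on $(0,1]$. On $C$, all the variables are at most $m(z-1)$, and for some $j<i$ we have

$$
m(t_j)<X_j\le m(z)<X_i\le m(t_i-1).
$$

Since $F_i(m(t))=S(t)^{1/d}$, (A.7) shows that, for $z-1\le t\le t'\le z+1$,

$$
P[m(t')<X_i\le m(t)\mid X_i\le m(z-1)]\le\lambda(t'-t)/d .
$$

A union bound therefore yields

$$
P(C)\le\frac{S(z-1)\lambda^2}{d^4}\sum_{j<i}E[(j-1+\vartheta)(d-i+1-\vartheta)].
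$$

The terms with $i-j=n$ add up to $\int_0^{d-n}x(d-n-x)\,dx=(d-n)^3/6$, so the whole sum is $d^2(d-1)^2/24$. Using $S(z-1)\le(1+\eta)^2\cos^2p$ and $\eta<1/2$, we obtain

$$
P(C)\le\Big(1-\frac1d\Big)^2\frac{w^2}{6}\,\frac{(1+\eta)^4}{(1-\eta)^2}\sin^2p\le\Big(1-\frac1d\Big)^2\frac{w^2(1+7\eta)^2}{6}\sin^2p .
$$

Finally, (A.6) gives $w(1+7\eta)\le\beta(y+29)/(y+101)\le\beta$. □
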